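# Stein Variational Gradient Descent on a Compact Domain: A Sharp Hölder Threshold for Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, on the Hölder scale, how much regularity makes the continuous-time dynamics of *Stein Boltzmann Sampling* (SBS) unique. This dynamics is *Stein Variational Gradient Descent* (SVGD) on a compact set, with a kernel that vanishes on the boundary. Serré, Kalogeratos and Vayatis proved its existence for continuously differentiable objectives and feature maps, and left its uniqueness open. Let $\alpha,\beta,\gamma\in[0,1]$ be the Hölder exponents of the gradient of the objective, of the derivative of the feature map, and of the initial density. We prove that uniqueness holds for all such data if and only if
$$\min(\alpha,\beta)+\min(\beta,\gamma)\ge 1 .$$
Sufficiency needs no regularity of the boundary, and counterexamples exist on every compact set with nonempty interior, in every dimension. For instance, if $\alpha+\gamma<1$, some objective and initial density give two solutions for any prescribed smoothly weighted Gaussian kernel. If $\beta<1/2$, some kernel and smooth objective give two solutions from the uniform distribution. In these two examples, the algorithm with $N$ independent initial particles and a polynomially small step size has no deterministic limit as $N\to\infty$, already at a fixed time.

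## 1 Introduction

We ask whether the mean-field equation of SVGD [7] determines the evolution of the particles when the data have limited smoothness. The question comes from global optimization. Serré, Kalogeratos and Vayatis [11] introduced SBS, which runs SVGD toward the Boltzmann distribution of an objective $f$ on a compact set $\Omega$. Their theory requires only one continuous derivative of $f$ and of the feature map $\Phi$ of the kernel. They construct a solution by Schauder's theorem. They leave open whether it is unique, and whether the discrete iteration approaches it [11, Sec. B.5].

In this work, we answer both questions. Under the assumptions of [11], both answers are negative, even for a smooth objective and the uniform initialization used by SBS. They become positive under an explicit condition on three Hölder exponents, and uniqueness fails for some data as soon as this condition is violated.

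The classical uniqueness theorem for SVGD is due to Lu, Lu and Nolen [8]. It concerns $C^4$ convolution kernels and smooth potentials with growth conditions on $\mathbb R^d$. Stability near equilibrium is improved in [3]. Chizat, Colombo, Colombo and Fernández-Real [4] discuss well-posedness for Riesz kernels on the torus, which are rough but have a specific convolution structure. For general feature maps, [11] observes that a contraction argument works when the Stein feature is Lipschitz. This corresponds to $\alpha=\beta=1$ below. Non-uniqueness is known for other McKean–Vlasov equations, without noise [10] and with Hölder diffusion coefficients [2]. Those equations do not have the gradient structure of SVGD, in which the same feature map both measures and moves the particles. We know of no earlier sharp uniqueness threshold for SVGD, nor of an example of non-uniqueness from a positive continuous density.

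Our proofs borrow three classical ideas. The pairing of two Hölder functions whose exponents add up to more than one goes back to Young [13]. The use of a log-Lipschitz estimate in a borderline case follows Yudovich [14]. The selection of two branches of $\tau'=\operatorname{sgn}(\tau)|\tau|^\theta$ by a small noise is the phenomenon studied by Bafico and Baldi [1]. Our main task is to produce such an instability inside SVGD.

Sec. 2 recalls the dynamics, Sec. 3 states the results, and Sec. 4 interprets them. The proofs are in Appendices A to C.

**Notations.** The set $\Omega\subset\mathbb R^d$ is compact, with positive Lebesgue measure and interior $\Omega^\circ$. We write $\mathcal P(\Omega)$ for its probability measures and $\rightharpoonup$ for weak convergence. A measure and its density share the same symbol. The space $C^{0,c}(\Omega)$ consists of the continuous functions if $c=0$, the $c$-Hölder functions if $0<c<1$, and the Lipschitz functions if $c=1$. A continuously differentiable map is $C^{1,c}$ if its derivative lies in $C^{0,c}(\Omega)$. The constant $C$ may change from line to line.

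## 2 Stein Boltzmann Sampling

We work under the assumptions of [11]. The objective $f:\mathbb R^d\to\mathbb R$ is continuously differentiable, and $\kappa>0$. The target is $\pi\propto e^{-\kappa f}\mathbf 1_\Omega$, with score $s=-\kappa\nabla f$.

**Kernel and Stein witness.** The kernel is $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ maps $\mathbb R^d$ to a Hilbert space $H_0$. We assume that $\Phi$ is bounded, Lipschitz and continuously differentiable, and that $\Phi=0$ on $\partial\Omega$. To $g\in\mathcal H=H_0^d$ we associate the vector field $g_\Phi=(\langle g_i,\Phi\rangle)_{i\le d}$. The Stein feature of $x$ and the Stein witness of $\rho\in\mathcal P(\Omega)$ are
$$\xi_x=\big(s_i(x)\Phi(x)+\partial_i\Phi(x)\big)_{i\le d},\qquad \phi^*_\rho=\int\xi_x\,d\rho(x).$$
With $\mathcal A_sv=s\cdot v+\nabla\cdot v$, we have $\langle g,\xi_x\rangle=\mathcal A_sg_\Phi(x)$. The kernel is *Stein-universal* if the functions $\mathcal A_sg_\Phi+c$, with $g\in\mathcal H$ and $c\in\mathbb R$, are dense in $C^0(\Omega)$.

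A *weight* is a function $w\in C_c^\infty(\mathbb R^d)$ that is positive on $\Omega^\circ$ and zero on $\partial\Omega$. Every compact set has one. A *weighted Gaussian kernel* is
$$k(x,y)=w(x)w(y)e^{-|x-y|^2/2\sigma^2}.$$
Its feature map is $w\Phi_\sigma$, where $\Phi_\sigma$ is the smooth canonical feature map of the Gaussian reproducing kernel Hilbert space $H_\sigma$.

**Particles.** With a step size $\varepsilon$, the algorithm updates $N$ particles by
$$X^i_{n+1}=X^i_n+\varepsilon\Big(\frac1N\sum_{j=1}^N\xi_{X^j_n}\Big)_\Phi(X^i_n).\tag{1}$$
We denote by $\hat\rho^N_t$ their empirical measure after $\lfloor t/\varepsilon\rfloor$ steps.

**Continuous time.** A *solution* from $\rho_0\in\mathcal P(\Omega)$ is a family $(T_t)_{t\ge0}$ of continuous maps of $\mathbb R^d$, with $T_0=\mathrm{id}$, such that
$$\frac{d}{dt}T_t(x)=(\phi^*_{\rho_t})_\Phi(T_t(x)),\qquad \rho_t=(T_t)_\#\rho_0\in\mathcal P(\Omega).\tag{2}$$
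At least one solution exists [11, Theorem B.16].

## 3 The uniqueness threshold

**Assumptions.** Let $\alpha,\beta,\gamma\in[0,1]$. The data $(f,\Phi,\rho_0)$ are *of class $(\alpha,\beta,\gamma)$* if they satisfy the assumptions of Sec. 2, $f$ is $C^{1,\alpha}$, $\Phi$ is $C^{1,\beta}$, and $\rho_0$ has a density in $C^{0,\gamma}(\Omega)$. Let
$$\Lambda=\min(\alpha,\beta)+\min(\beta,\gamma)=\min(\alpha+\gamma,\ 2\beta,\ \alpha+\beta,\ \beta+\gamma).$$

**Uniqueness.** The first result includes the critical case $\Lambda=1$.

**Theorem 3.1.** *Suppose that the data are of class $(\alpha,\beta,\gamma)$ with $\Lambda\ge1$. Then (2) has exactly one solution. Moreover, if the initial particles lie in $\Omega$, $\hat\rho^N_0\rightharpoonup\rho_0$, and the step sizes $\varepsilon_N$ tend to $0$, then $\hat\rho^N_t\rightharpoonup\rho_t$ for every $t\ge0$.*

**Non-uniqueness.** Each of the four inequalities contained in $\Lambda\ge1$ is needed.

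**Theorem 3.2.** *Let $d\ge1$ and $\kappa>0$, and suppose that $\Omega^\circ\neq\emptyset$. In each case of the table, there are data as in Sec. 2, with the stated properties and with $\rho_0>0$ on $\Omega$, for which (2) has two solutions satisfying $\rho^+_t\ne\rho^-_t$ for all small $t>0$.*

| Case | Condition | Objective | Kernel | Initial density |
|---|---|---|---|---|
| (a) | $\alpha+\gamma<1$ | $C^{1,\alpha}$ | any prescribed weighted Gaussian | $C^{0,\gamma}$ |
| (b) | $2\beta<1$ | $C^\infty$ | $\Phi\in C^{1,\beta}$ | uniform |
| (c) | $\alpha+\beta<1$ | $C^{1,\alpha}$ | $\Phi\in C^{1,\beta}$ | uniform |
| (d) | $\beta+\gamma<1$ | $C^\infty$ | $\Phi\in C^{1,\beta}$ | $C^{0,\gamma}$ |

*If $\Omega$ is a closed ball, the kernel can also be taken Stein-universal. In case (a), it suffices for this that $\nabla w$ does not vanish on $\partial\Omega$.*

**Absence of a deterministic limit.** One might hope that the algorithm always selects the same solution. It need not.

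**Theorem 3.3.** *In cases (a) and (b), the data of Theorem 3.2 can be chosen so that the following holds for some $F\in C^0(\Omega)$, $t_*>0$, $K>0$ and $c_-<c_+$. If the initial particles are independent with law $\rho_0$, and $0<\varepsilon_N\le N^{-K}$, then*
$$\liminf_{N\to\infty}\mathbb P\Big(\int F\,d\hat\rho^N_{t_*}\ge c_+\Big)\ge\frac13,\qquad \liminf_{N\to\infty}\mathbb P\Big(\int F\,d\hat\rho^N_{t_*}\le c_-\Big)\ge\frac13 .$$
*In case (b), one can take $K=4$.*

### Application to SBS

SBS starts from the uniform distribution, for which $\gamma=1$. Theorem 3.1 and cases (b) and (c) of Theorem 3.2 give the following.

**Corollary 3.4.** *Suppose that $\Omega^\circ\ne\emptyset$ and that $\rho_0$ is uniform.*

*(i) With a weighted Gaussian kernel, (2) has a unique solution for every continuously differentiable objective. For independent uniform particles and $\varepsilon_N\to0$, almost surely $\hat\rho_t^N\rightharpoonup\rho_t$ for all $t$.*

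*(ii) Uniqueness holds for all continuously differentiable objectives and all $C^{1,\beta}$ feature maps if and only if $\beta=1$.*

*(iii) Uniqueness holds for all smooth objectives and all $C^{1,\beta}$ feature maps if and only if $\beta\ge1/2$.*

**Limitations.** The counterexamples are tuned perturbations of an equilibrium, and we do not claim that they are generic. The gap $c_+-c_-$ does not depend on $N$, but it may be small. Theorem 3.3 does not cover cases (c) and (d), or larger step sizes.

## 4 Discussion

**Origin of the threshold.** The Stein feature has Hölder exponent $a=\min(\alpha,\beta)$. The density $\rho_t$ has exponent $b=\min(\beta,\gamma)$, as it involves both $\rho_0$ and the Jacobian of the flow. When $a+b<1$, moving the particles by $\delta$ can change the Stein witness by almost $\delta^{a+b}$, which is much larger than $\delta$. The feature map enters both $a$ and $b$, and this explains the exponent $1/2$.

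**Entropy does not select a solution.** In all our examples, $\mathrm{KL}(\rho_0\|\pi)<\infty$. Both solutions therefore satisfy the exact dissipation identity of [11, Theorem B.23]. In the Stein-universal examples, both also converge weakly to $\pi$ [11, Theorem B.27].

## 5 Conclusion

On the Hölder scale, the existence theorem of [11] extends to a uniqueness theorem exactly when $\Lambda\ge1$. This region contains SBS with a weighted Gaussian kernel, a uniform start and any continuously differentiable objective. Outside it, the equation can branch, and in cases (a) and (b) the sampling noise of the initial particles can survive the limit $N\to\infty$. Whether uniqueness is generic below the threshold remains open.

## A Uniqueness at and above the threshold

### A.1 Drifts and fixed points

We use the fixed-point formulation of [11, Sec. B.5]. A *drift* is a continuous curve $m$ from a bounded interval $[0,t_*]$ to $\mathcal H$. Let $T^m_t$ be the flow of the velocity field $v_t=m(t)_\Phi$. It is a $C^1$ diffeomorphism of $\mathbb R^d$. As $v_t=0$ on $\partial\Omega$, it fixes the points of $\partial\Omega$ and maps $\Omega$ onto itself. All the estimates below are uniform over drifts bounded by a given constant.

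By Grönwall's inequality, $T_t^m$ and its inverse are Lipschitz. Moreover, if a trajectory $X$ of $m$ and a trajectory $X'$ of $m'$ meet at some time of $[0,t]$, then
$$\sup_{u\le t}|X(u)-X'(u)|\le C\delta(t),\qquad\text{where }\ \delta(t)=\int_0^t\|m(u)-m'(u)\|\,du.\tag{3}$$
If $\rho_0$ has a density, Liouville's formula gives that of $\rho^m_t=(T^m_t)_\#\rho_0$. For $x\in\Omega$, and the trajectory $X$ such that $X(t)=x$,
$$\rho^m_t(x)=\rho_0(X(0))\exp\Big(-\int_0^t\nabla\cdot v_u(X(u))\,du\Big).\tag{4}$$

For $\rho\in\mathcal P(\Omega)$, let
$$G_\rho(m)(t)=\int\xi_{T^m_t(x)}\,d\rho(x),\qquad G=G_{\rho_0}.$$
The solutions of (2) are the flows of the fixed points of $G$, and then $m(t)=\phi^*_{\rho_t}$ [11, Lemmas B.19 and B.22]. The curve $G_\rho(m)$ takes its values in the closed convex hull $\mathcal W$ of $\{\xi_x:x\in\Omega\}$, which is compact [11, Lemma B.18]. It has the modulus of continuity $\omega(C\,\cdot)$, where $\omega$ is the modulus of continuity of $\xi$ on $\Omega$.

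**Lemma A.1 (Approximate fixed points).** *Let $\rho^N\rightharpoonup\rho_0$ in $\mathcal P(\Omega)$, and let $m^N$ be drifts such that $\|m^N-G_{\rho^N}(m^N)\|_\infty\to0$. Then a subsequence of $(m^N)$ converges uniformly to a fixed point of $G$.*

*Proof.* The drifts are uniformly bounded, so the curves $G_{\rho^N}(m^N)$ are equicontinuous, with values in $\mathcal W$. By the Arzelà–Ascoli theorem, $m^N\to m$ uniformly along a subsequence. By (3),
$$\|G_{\rho^N}(m^N)-G_{\rho^N}(m)\|_\infty\le\omega(C\|m^N-m\|_\infty)\to0.$$
Weak convergence gives $\langle g,G_{\rho^N}(m)(t)\rangle\to\langle g,G(m)(t)\rangle$ for all $g$ and $t$. Hence $m=G(m)$. ∎

**Lemma A.2 (The iteration).** *Run (1) from particles in $\Omega$, with $\varepsilon$ small. Let $m^N$ be the piecewise affine drift equal to $\phi^*_{\hat\rho^N_{n\varepsilon}}$ at the times $n\varepsilon$, and let $e_\varepsilon=C(\varepsilon+\omega(C\varepsilon))$. Then, for $t\le t_*$ and all $i$,*
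$$|X^i_{\lfloor t/\varepsilon\rfloor}-T^{m^N}_t(X^i_0)|\le e_\varepsilon,\qquad\|m^N-G_{\hat\rho^N_0}(m^N)\|_\infty\le\omega(C\varepsilon)+\omega(e_\varepsilon).$$
*If $\xi\in C^{0,a}(\Omega)$ with $a>0$, the last bound is $O(\varepsilon^{a^2})$, and $m^N$ is bounded in $C^{0,a}([0,t_*])$. The constants do not depend on $N$, $\varepsilon$ or the particles.*

*Proof.* For small $\varepsilon$, the particles remain in $\Omega$ [11, Sec. B.4]. Each step moves them by at most $C\varepsilon$, so that
$$\|m^N(n\varepsilon)-m^N(n'\varepsilon)\|\le\omega(C|n-n'|\varepsilon).$$
The iteration is the Euler scheme for the field $m^N(t)_\Phi$, with local error at most $C\varepsilon(\varepsilon+\omega(C\varepsilon))$. The discrete Grönwall inequality gives the first bound. Applying $\xi$ and averaging over the particles gives the second. The last claims follow from $\omega(u)\le Cu^a$. ∎

### A.2 Strategy of the proof

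We write the difference of two transported densities as the divergence of a flux, whose Hölder norm is $O(\delta)$. This flux vanishes on $\partial\Omega$, so it extends by zero whatever the shape of $\Omega$. Pairing its divergence with the Stein feature gives a log-Lipschitz bound on $G$. We start with the pairing estimate, which is a standard borderline form of Young's inequality.

### A.3 The pairing estimate

**Lemma A.3.** *Let $a,b\in(0,1]$ with $a+b\ge1$, and let $\rho,\rho'\in\mathcal P(\Omega)$. Suppose that $\rho'-\rho=-\nabla\cdot V$ on $\mathbb R^d$, where $V$ is supported in $\Omega$ and $\|V\|_{C^{0,b}(\mathbb R^d)}\le\delta$. If $\|F\|_{C^{0,a}(\mathbb R^d)}\le1$, then*
$$\Big|\int F\,d(\rho'-\rho)\Big|\le C\delta(1+|\log\delta|).$$

*Proof.* We may assume that $0<\delta\le1/2$. Let $\eta_l$ be the rescaling to the scale $2^{-l}$ of an even, compactly supported mollifier. Let $F_l=F*\eta_l*\eta_l$. Then $\|F-F_l\|_\infty\le C2^{-la}$ and $|\int\nabla F_0\cdot V|\le C\delta$. Moreover,
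$$\int\nabla(F_{l+1}-F_l)\cdot V=\int\nabla\big(F*(\eta_{l+1}+\eta_l)\big)\cdot\big(V*(\eta_{l+1}-\eta_l)\big).$$
The first factor is $O(2^{l(1-a)})$. The second is $O(\delta2^{-lb})$, with support in a fixed bounded set. Each of these integrals is therefore $O(\delta)$. Summing over $l<L$ gives
$$\Big|\int F\,d(\rho'-\rho)\Big|\le C(L+1)\delta+C2^{-La}.$$
We take $L=\lceil|\log_2\delta|/a\rceil$. ∎

### A.4 Proof of Theorem 3.1

Let $a=\min(\alpha,\beta)$ and $b=\min(\beta,\gamma)$, so that $\xi\in C^{0,a}(\Omega)$. Let $m,m'$ be two drifts, and let $\delta=\delta(t)$ be as in (3). We claim that
$$\|G(m')(t)-G(m)(t)\|\le C\delta(1+|\log\delta|).\tag{5}$$
If $b=0$, then $a=1$, and (5) follows from (3). We now assume that $b>0$.

**The flux.** For $z\in[0,1]$, let $T^z_t$, $v^z_t$ and $\rho^z_t$ be the flow, the velocity and the density given by the drift $m+z(m'-m)$. The derivative $Y^z_t=\partial_zT^z_t$ solves
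$$\partial_tY^z_t=Dv^z_t(T^z_t)\,Y^z_t+(m'(t)-m(t))_\Phi(T^z_t),\qquad Y_0^z=0.$$
Hence $|Y^z_u|\le C\delta$ for $u\le t$. For $x,\tilde x\in\Omega$, the difference $Z(u)=Y^z_u(x)-Y^z_u(\tilde x)$ satisfies
$$|Z'(u)|\le C|Z(u)|+C\delta|x-\tilde x|^\beta+C\|m'(u)-m(u)\|\,|x-\tilde x|.$$
Grönwall's inequality gives $\|Y^z_t\|_{C^{0,\beta}(\Omega)}\le C\delta$. By (4), $\|\rho^z_t\|_{C^{0,b}(\Omega)}\le C$. Thus the field
$$V=\int_0^1\rho^z_t\;Y^z_t\circ(T^z_t)^{-1}\,dz$$
has norm at most $C\delta$ in $C^{0,b}(\Omega)$.

All the flows fix $\partial\Omega$, so $V=0$ there. A segment from a point of $\Omega$ to a point outside $\Omega$ meets $\partial\Omega$. The extension of $V$ by zero therefore satisfies the same bound in $C^{0,b}(\mathbb R^d)$. For every smooth function $F$,
$$\int F\,d(\rho^1_t-\rho^0_t)=\int_0^1\!\!\int\nabla F(T^z_t)\cdot Y^z_t\,d\rho_0\,dz=\int\nabla F\cdot V\,dx .$$
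In other words, $\rho_t^1-\rho_t^0=-\nabla\cdot V$.

**The bound on $G$.** If $a=0$, then $b=1$. Thus $\|\rho^1_t-\rho^0_t\|_{L^\infty}\le C\delta$, which gives (5). If $a>0$, let $g\in\mathcal H$ be a unit vector. By McShane's extension theorem and a truncation, $x\mapsto\langle g,\xi_x\rangle$ extends from $\Omega$ to a function of norm at most $C$ in $C^{0,a}(\mathbb R^d)$. Lemma A.3 gives (5).

**Conclusion.** If $m$ and $m'$ are fixed points, (5) reads $\delta'\le C\delta(1+|\log\delta|)$, with $\delta(0)=0$. By Osgood's lemma, $\delta=0$. This proves uniqueness on every bounded interval.

By Lemmas A.1 and A.2, the drifts $m^N$ of the iteration then converge uniformly to the unique fixed point $m$. By (3) and Lemma A.2, $\max_i|X^i_{\lfloor t/\varepsilon_N\rfloor}-T^m_t(X_0^i)|\to0$. Hence $\hat\rho^N_t\rightharpoonup(T^m_t)_\#\rho_0$. ∎

## B Two solutions below the threshold

### B.1 Strategy of the proof

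We give the Stein feature and the density matching oscillations, whose wavelength tends to zero at the origin. A small displacement shifts their relative phase and creates a much larger velocity in the same direction. The obstacle is that the ordinary motion of the particles would destroy the matching. The proof has three steps.

1. We correct the objective by a smooth function, so that the velocity of an approximate solution vanishes to high order at the origin (Sec. B.3).
2. We compute the response of $G$ to a perturbation of this approximate solution (Sec. B.4).
3. We show that an arbitrarily small push grows to a size that does not depend on the push (Sec. B.5).

### B.2 The data

**Exponents.** We treat the four cases together, with two switches $I,J\in\{0,1\}$. We choose $a,b>0$ with $a+b<1$ as follows.

| Case | $(I,J)$ | Exponents |
|---|---|---|
| (a) | $(0,0)$ | $a>\alpha$, $b>\gamma$ |
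| (b) | $(1,1)$ | $\max(\beta,2/5)<a<b<1/2$ |
| (c) | $(0,1)$ | $a>\alpha$, $b>\max(a,\beta)$ |
| (d) | $(1,0)$ | $a>\beta$, $b>\gamma$ |

In case (c), this choice is possible when $\alpha<1/2$. Otherwise $\beta<1/2$, and case (b) already provides the example. Note that $b>a$ whenever $J=1$. We fix an integer $q\ge2$ such that
$$\theta=a+b+\frac dq<1,\qquad\text{and we set}\qquad r=\frac{1+J}{1-\theta},\quad n=\lceil r\rceil .$$

**A smooth equilibrium.** We may assume that $\Omega^\circ$ contains an open ball $B$ centered at $0$. Let $B_0,\dots,B_d$ be disjoint closed balls in $B\setminus\{0\}$. Let $e_0=0$, and let $e_1,\dots,e_d$ be the canonical basis. We take a weight $w$ and a smooth positive function $p_0$ on $\mathbb R^d$, with $\int_\Omega p_0=1$, such that
$$\nabla\log(p_0w)=e_i\quad\text{on }B_i,\qquad0\le i\le d.\tag{6}$$
Either function can be prescribed, since it suffices to modify the other near the balls $B_i$. If $J=0$, we prescribe $w$. If $J=1$, we take $p_0$ constant. The bandwidth $\sigma>0$ is arbitrary.

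**Oscillating profiles.** For $c\in\mathbb R$, let $S^c$ be the class of functions $F$, possibly vector-valued, that are smooth on $\mathbb R^d\setminus\{0\}$ and satisfy
$$|\nabla^lF(x)|\le C_l|x|^{q(c-l)}\quad\text{near }0,\qquad\text{for every }l\ge0.$$
We have $S^cS^{c'}\subset S^{c+c'}$ and $\nabla S^c\subset S^{c-1}$, and the classes decrease with $c$. Smooth functions lie in $S^0$. They lie in $S^1$ if their derivatives of order less than $q$ vanish at $0$.

For $0<c\le1$, a function of $S^c$, extended by $0$ at the origin, is locally $C^{0,c}$. Indeed, let $|z|\le|x|$ be small. If $|x-z|\le|x|^q$, we use the bound on the gradient along the segment. Otherwise, we use the bound on the values.

Write $x=(x_1,x')$. Let $\chi_0\in C_c^\infty(B\setminus\bigcup_iB_i)$ be equal to $1$ near $0$. Let $\chi_1\in C_c^\infty(\mathbb R^{d-1})$ be nonzero, with $\chi_1=1$ if $d=1$. For $x_1>0$, let
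$$\chi(x)=\chi_0(x)\chi_1(x'/x_1),\qquad\Theta(x)=-\frac{x_1^{1-q}}{q-1},$$
$$\psi_1=-\chi\,x_1^{q(1+a)}\cos\Theta,\qquad\psi_2=\chi\,x_1^{qb}\cos\Theta,\qquad\psi_3=-\chi\,x_1^{q(1+b)}\sin\Theta.$$
We extend $\chi,\psi_1,\psi_2,\psi_3$ by zero. They are supported in a cone on which $x_1$ and $|x|$ are comparable. As $\nabla\Theta=x_1^{-q}e_1$, we have $\psi_1\in S^{1+a}$, $\psi_2\in S^b$ and $\psi_3\in S^{1+b}$. As $x\to0$,
$$\nabla\psi_1=\chi\,x_1^{qa}\sin\Theta\;e_1+o(|x|^{qa}),\qquad\nabla\psi_3=-\psi_2\,e_1+o(|x|^{qb}).\tag{7}$$

**The family of data.** For a small real $\lambda$ and $h\in C_c^\infty(B)$, let
$$\begin{aligned}-\kappa f&=\log p_0+h+\lambda(1-I)\psi_1,\\ \Phi&=\big((1+\lambda I\psi_1)\,w\Phi_\sigma,\ \lambda J\psi_3\big)\in H_0=H_\sigma\oplus\mathbb R,\\ \rho_0&\propto p_0\exp\big(\lambda(1-J)\psi_2\big)\mathbf 1_\Omega .\end{aligned}\tag{8}$$
These data satisfy the assumptions of Sec. 2 and have the properties listed in the table of Theorem 3.2. We have $\xi\in S^0$. Expanding $\xi$, and using $I(1-I)=0$ and $s\psi_3\in S^1$, we find that
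$$\xi-\xi^\sharp\ \text{ is Lipschitz on }\Omega,\qquad\text{where }\ \xi^\sharp=\lambda\big(\partial_i\psi_1\,w\Phi_\sigma,\ J\partial_i\psi_3\big)_{i\le d}\in S^a.\tag{9}$$

We identify $\mathcal H$ with $H_\sigma^d\oplus\mathbb R^d$. The field of $g=(U,c)$ is
$$g_\Phi=(1+\lambda I\psi_1)\,wU+\lambda J\psi_3\,c.$$
Let $\mathcal H_\flat$ be the set of pairs $(U,c)$ such that the derivatives of $U$ of order $0,\dots,q-1$ vanish at $0$. This closed subspace has finite codimension and does not depend on $(\lambda,h)$. Let $\Pi$ be the orthogonal projection onto it. For $g=(U,c)\in\mathcal H_\flat$, we have $wU\in S^1$, hence $\nabla\psi_1\cdot wU\in S^1$. Therefore, with constants that are $O(\|g\|)$,
$$g_\Phi\in S^1,\qquad\text{and}\qquad\nabla\cdot g_\Phi-\lambda J\,c\cdot\nabla\psi_3\ \text{ is Lipschitz}.\tag{10}$$

### B.3 A drift that leaves the oscillations in place

**Proposition B.1.** *For every small $\lambda>0$, there exist $h\in C_c^\infty(B)$ and a polynomial drift $\bar m=(\bar U,\bar c)$, with values in $\mathcal H_\flat$, such that*
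$$G(\bar m)(t)=\bar m(t)+O(t^n)\quad\text{on }[0,1],\qquad\bar c_1(0)=J\lambda^2.$$

*Proof.* **Taylor coefficients.** Let $m(t)=\sum_{l<n}m_lt^l/l!$ with $m_l\in\mathcal H_\flat$, and let $v_t=m(t)_\Phi$. By (10), the origin is at rest, so no other trajectory reaches it. Also by (10), the operator $\mathcal D=\partial_t+v_t\cdot\nabla$ preserves the polynomials in $t$ with coefficients in $S^0$. Thus, for every $l$,
$$\partial_t^l\,\xi_{T^m_t(x)}=(\mathcal D^l\xi)(t,T^m_t(x))$$
is bounded on $[0,1]\times(\Omega\setminus\{0\})$. It follows that $G(m)$ is smooth in time. Its $l$-th derivative at $0$ is
$$G_l=\int(\mathcal D^l\xi)(0,x)\,d\rho_0(x).$$
This is a continuous polynomial in $(m_0,\dots,m_{l-1})$. It depends smoothly on $(\lambda,h)$ when $h$ ranges over a finite-dimensional space. For $l\ge1$, it has no constant term, and its linear term is $\int((m_{l-1})_\Phi\cdot\nabla)\xi\,d\rho_0$.

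We define $m_l=\Pi G_l$ by induction on $l<n$, and we set
$$\Psi(\lambda,h)=\Big((G_l-\Pi G_l)_{l<n},\ \int\psi_3\,\partial_1\big(h+\lambda(1-I)\psi_1\big)\,p_0\,dx-\lambda\Big)\in(\mathcal H_\flat^\perp)^n\times\mathbb R.$$
It suffices to solve $\Psi(\lambda,h)=0$. Indeed, we then have $m_l=G_l$ for $l<n$, which gives the first claim with $\bar m=m$. Moreover, $\bar c(0)=\lambda J\int(s\psi_3+\nabla\psi_3)\,d\rho_0$. If $J=1$, then $\rho_0=p_0$ on $\Omega$ and $\int\nabla(p_0\psi_3)=0$, so the last equation of $\Psi=0$ gives $\bar c_1(0)=\lambda^2$.

**Linearization.** At $(\lambda,h)=(0,0)$, we have $\rho_0=\pi$. Stein's identity [11, Corollary B.7] states that $\int\mathcal A_sv\,d\pi=0$ for every Lipschitz $C^1$ field $v$ that vanishes on $\partial\Omega$. It gives $G_0=0$. Hence all the $m_l$ and $G_l$ vanish, and $\Psi(0,0)=0$.

For $\lambda=0$, all the $G_l$ lie in $H_\sigma^d$. This space contains $\mathcal H_\flat^\perp$ and is stable under $\Pi$. For $U\in H^d_\sigma$, let $AU=\nabla\cdot(p_0wU)/p_0$. By the description of the linear terms, the derivative of $G_l$ in the direction $h$ at $(0,0)$ is $(L\Pi)^lPh$, where
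$$\langle U,Ph\rangle=-\int h\,AU\,p_0,\qquad\langle U',LU\rangle=\int_\Omega wU\cdot\nabla(AU')\,p_0=-\int_\Omega AU\,AU'\,p_0.$$
The last equality is Stein's identity for the field $(AU')\,wU$. In particular, the bounded operator $L$ is self-adjoint.

**Two injectivity properties.** The functions of $H_\sigma$ are real-analytic, and $H_\sigma$ contains the products of polynomials with $e^{-|x|^2/2\sigma^2}$ [12].

First, *if $AU=0$ on $\bigcup_iB_i$, then $U=0$.* Indeed, (6) gives $\nabla\cdot U+e_i\cdot U=0$ on $B_i$, hence on $\mathbb R^d$ by analyticity. Subtracting the equation for $i=0$ gives $U_i=0$ for $1\le i\le d$.

Second, *$\Pi L$ is injective on $H^d_\sigma$.* Suppose that $\Pi LU=0$. Let $U'$ be a polynomial vector field multiplied by $|x|^{2q}e^{-|x|^2/2\sigma^2}$, so that $U'\in\mathcal H_\flat$. Then
$$0=\langle U,LU'\rangle=\int_\Omega wU'\cdot\nabla(AU)\,p_0.$$
By the Weierstrass theorem, $w\nabla(AU)=0$ almost everywhere on $\Omega$. Thus $\int_\Omega(AU)^2p_0=-\langle U,LU\rangle=0$, and the first property gives $U=0$.

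**Surjectivity.** Let $(z_0,\dots,z_{n-1},\zeta)\in(\mathcal H_\flat^\perp)^n\times\mathbb R$ be orthogonal to $\partial_h\Psi(0,0)h$ for every $h\in C_c^\infty(B)$. With $U=\sum_{l<n}(\Pi L)^lz_l$, this means that
$$p_0\,AU+\zeta\,\partial_1(p_0\psi_3)=0\quad\text{on }B.$$
As $\psi_3$ vanishes near the balls $B_i$, the first property gives $U=0$. As $p_0\psi_3$ is nonzero and compactly supported, $\zeta=0$. Now
$$0=U=z_0+\Pi L\sum_{1\le l<n}(\Pi L)^{l-1}z_l$$
is an orthogonal decomposition. Hence $z_0=0$, and the last sum vanishes by the second property. By induction, every $z_l$ is zero.

Thus $\partial_h\Psi(0,0)$ maps $C_c^\infty(B)$ onto the finite-dimensional space $(\mathcal H_\flat^\perp)^n\times\mathbb R$. We restrict $h$ to a subspace on which this map is bijective. The implicit function theorem then solves $\Psi(\lambda,h)=0$ for all small $\lambda$. ∎

From now on, $\lambda>0$, $h$ and $\bar m$ are fixed as in Proposition B.1, with $\lambda\|\psi_1\|_\infty<1$.

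### B.4 The response to a displacement

Let $g_*=(\Phi(0),0,\dots,0)/w(0)\in H_0^d$. It is a unit vector, and the first coordinate of $g_\Phi(0)$ is $w(0)\langle g,g_*\rangle$. For a drift $m=\bar m+\mu$, let
$$\delta(t)=\int_0^t\|\mu(u)\|\,du,\qquad\tau(t)=\int_0^t\langle\mu(u),g_*\rangle\,du.$$
Let $\nu_t$ be the Dirac mass at $0$ if $J=0$, and the Lebesgue measure on $[0,t]$ if $J=1$. Its mass is $t^J$. We set
$$Q(t)=\int\operatorname{sgn}\big(\tau(t)-\tau(u)\big)\,|\tau(t)-\tau(u)|^\theta\,d\nu_t(u).$$

**Proposition B.2.** *There exists $c_*>0$ such that, as $t\to0$, uniformly over the drifts $m$ bounded by a given constant,*
$$G(m)(t)=\bar m(t)+c_*Q(t)\,g_*+O\big(\delta(t)+t^n\big)+o\big(t^J\delta(t)^\theta\big).$$

*Proof.* Write $\delta=\delta(t)\le Ct$ and $\ell=\delta^{1/q}$. By Proposition B.1, it suffices to expand $G(m)(t)-G(\bar m)(t)$, and we may assume that $\delta>0$. Let $\rho=\rho^m_t$ and $\bar\rho=\rho^{\bar m}_t$. By (3) and (9),
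$$G(m)(t)-G(\bar m)(t)=\int_\Omega\xi^\sharp\,(\rho-\bar\rho)\,dx+O(\delta).$$

**The two densities.** For $x\in\Omega$, let $X$ and $\bar X$ be the trajectories of $m$ and $\bar m$ that reach $x$ at time $t$. As $D\Phi$ is bounded, $|\nabla\cdot\mu(u)_\Phi|\le C\|\mu(u)\|$. Thus (3), (4) and (10) give $\log(\rho/\bar\rho)=R+O(\delta)$, where
$$R(x)=\lambda(1-J)\big[\psi_2(X(0))-\psi_2(\bar X(0))\big]-\lambda J\int_0^t\bar c(u)\cdot\big[\nabla\psi_3(X(u))-\nabla\psi_3(\bar X(u))\big]du.$$
The functions $\psi_2$ and $\nabla\psi_3$ are $b$-Hölder, so $|R|\le Ct^J\delta^b$. Hence $\rho-\bar\rho=(1+o(1))\bar\rho R+O(\delta)$, uniformly on $\Omega$. It remains to expand
$$\mathcal I=\int_\Omega(1+o(1))\,\xi^\sharp\,\bar\rho\,R\,dx.$$

**Localization.** The origin is at rest for $\bar m$, so $|\bar X(u)|$ is comparable to $|x|$. If $|x|\ge\ell$, then $|X(u)-\bar X(u)|\le C\delta=o(|x|)$. The gradient bound of $S^b$ then gives $|R(x)|\le Ct^J\delta|x|^{q(b-1)}$.

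We substitute $x=\ell y$, and we use $\|\xi^\sharp_x\|\le C|x|^{qa}$. Including the Jacobian $\ell^d$, the integrand of $\mathcal I$ is bounded by
$$C\,t^J\delta^\theta\min\big(1,|y|^{q(a+b-1)}\big).$$
This function is integrable, because $q(1-a-b)>d$. Up to an arbitrarily small multiple of $t^J\delta^\theta$, we may therefore restrict $y$ to the part of the supporting cone where $1/M\le y_1\le M$, for a large fixed $M$. All the expansions below are uniform on this compact set.

**The phase shift.** On this set, both trajectories stay at distance $O(\ell)$ from the origin. There, $\bar m(u)_\Phi=O(\ell^q)=O(\delta)$ by (10), and $\mu(u)_\Phi=\mu(u)_\Phi(0)+O(\ell\|\mu(u)\|)$. Integrating from $u$ to $t$, we obtain
$$\bar X(u)=x+o(\delta),\qquad X(u)=x+O(\delta),\qquad X_1(u)=x_1-\delta\Delta_u+o(\delta),$$
where $\Delta_u=w(0)(\tau(t)-\tau(u))/\delta$ satisfies $|\Delta_u|\le w(0)$. As $x_1^q=\delta y_1^q$ and $\delta=o(\ell)$,
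$$\Theta(\bar X(u))=\Theta(x)+o(1),\qquad\Theta(X(u))=\Theta(x)-\Delta_uy_1^{-q}+o(1).$$
We now use (7), the identity $\bar c_1(0)=J\lambda^2$, and the inequality $b>a$ when $J=1$. With $\chi_1=\chi_1(y'/y_1)$ and $\Theta=\Theta(\ell y)$, we find
$$R(\ell y)=\lambda^{1+2J}\delta^b\,\chi_1\,y_1^{qb}\int\big[\cos(\Theta-\Delta_uy_1^{-q})-\cos\Theta\big]\,d\nu_t(u)+o(t^J\delta^b),$$
$$\xi^\sharp_{\ell y}=\lambda w(0)\,\delta^a\,\chi_1\,y_1^{qa}\sin\Theta\;g_*+o(\delta^a).$$
Moreover, $\bar\rho(\ell y)=\rho_0(0)+o(1)$ by (4).

**Averaging.** With $\varphi=\Delta_uy_1^{-q}$, we have
$$2\sin\Theta\,\big[\cos(\Theta-\varphi)-\cos\Theta\big]=\sin\varphi+\sin(2\Theta-\varphi)-\sin2\Theta.$$
Integrating $\chi_1^2$ in $y'$ gives $y_1^{d-1}\|\chi_1\|_{L^2}^2$, where the norm is read as $1$ if $d=1$. As $\Theta(\ell y)=\ell^{1-q}\Theta(y)$, an integration by parts in $y_1\in[1/M,M]$ shows that the integrals of the last two terms are $O(\ell^{q-1})$, uniformly in $\Delta_u$.

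For the first term, we let $M\to\infty$, and the convergence is uniform in $\Delta_u$. The substitution $z=|\Delta_u|y_1^{-q}$ gives
$$\int_0^\infty y_1^{q\theta-1}\sin(\Delta_uy_1^{-q})\,dy_1=\frac{\operatorname{sgn}(\Delta_u)|\Delta_u|^\theta}{q}\,C_\theta,\qquad C_\theta=\int_0^\infty\frac{\sin z}{z^{1+\theta}}\,dz.$$
The constant $C_\theta$ is finite because $0<\theta<1$. It is positive because $z^{-1-\theta}$ is decreasing. Hence $\mathcal I=c_*Q(t)g_*+o(t^J\delta^\theta)$, with
$$c_*=\frac{C_\theta}{2q}\,\lambda^{2+2J}\,w(0)^{1+\theta}\,\rho_0(0)\,\|\chi_1\|_{L^2}^2>0.\qquad∎$$

### B.5 Amplification of a small push

**Lemma B.3.** *For every $M\ge1$, there exist $c_0>0$ and $t_0\in(0,1]$ with the following property. Let $t_*\le t_0$ and $\eta\in(0,1]$, and fix a sign $\pm$. Let $m$ be a drift whose residual $\zeta=m-G(m)$ satisfies*
$$\|\zeta(t)\|\le M\eta\quad\text{and}\quad\pm\langle\zeta(t),g_*\rangle\ge\eta\qquad\text{on }[0,t_*].$$
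*Then $\pm\langle m(t)-\bar m(t),g_*\rangle\ge c_0t^{r-1}$ on $[0,t_*]$.*

*Proof.* As $Q$ is odd in $\tau$, the two signs are treated in the same way, and we take the sign $+$. The drift $m$ is bounded by $M+\max_\Omega\|\xi\|$, so Proposition B.2 applies. Let $E(t)=\eta+t^{r-1}$. The definition of $r$ gives $r-1=J+r\theta$ and $(r-1)(1-\theta)=J+\theta$. Thus, for $t\le1$,
$$t^J\big(tE(t)\big)^\theta\le E(t),\qquad t^n\le tE(t).\tag{11}$$

**Upper bound.** By Proposition B.2, $\|\mu\|\le C(t^J\delta^\theta+\delta+t^n)+M\eta$ for small $t$. As $\theta<1$, we can choose $D$ such that $CD^\theta+M+1<D$. We then take $t_0$ so small that $C(D+1)t_0\le1$.

We claim that $\|\mu\|<DE$ on $[0,t_*]$. This holds at $0$, where $\mu(0)=\zeta(0)$. If it holds on $[0,t)$, then $\delta(t)\le DtE(t)$, and (11) gives
$$\|\mu(t)\|\le(CD^\theta+1+M)E(t)<DE(t).$$
The claim follows by continuity. By (11), the error terms of Proposition B.2 are therefore $o(1)E(t)$ as $t\to0$, uniformly in $\eta$ and $m$.

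**Lower bound.** Let $c_1>0$ be the constant such that
$$c_*\int\Big(\frac{t^r-u^r}{r}\Big)^\theta d\nu_t(u)=c_1t^{J+r\theta}=c_1t^{r-1}.$$
We choose $c_0\in(0,1/3]$ such that $c_1c_0^\theta\ge3c_0$. We then decrease $t_0$ so that the error terms are at most $c_0E(t)$. This gives
$$\tau'(t)\ge c_*Q(t)+\eta-c_0E(t).$$
We claim that $\tau'>c_0E$ on $[0,t_*]$. This holds at $0$. If it holds on $[0,t)$, then $\tau(t)-\tau(u)\ge c_0(t^r-u^r)/r$ for $u\le t$. Hence
$$\tau'(t)\ge c_1c_0^\theta t^{r-1}+\eta-c_0E(t)\ge2c_0E(t).$$
The claim follows by continuity, and it implies the lemma. ∎

### B.6 Proof of Theorem 3.2

**Two solutions.** Let $t_0$ and $c_0$ be given by Lemma B.3 with $M=3$. We use Tonelli's delay approximation. For $\eta\in(0,1]$ and a delay $\epsilon>0$, the equation
$$m(t)=G(m)\big(\max(t-\epsilon,0)\big)\pm2\eta g_*$$
defines a drift on $[0,t_0]$, one interval of length $\epsilon$ at a time. Its residual is within $\omega(C\epsilon)$ of $\pm2\eta g_*$. We choose $\epsilon$ such that $\omega(C\epsilon)\le\eta$, so that Lemma B.3 applies.

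We let $\eta\to0$. Lemma A.1 gives two fixed points $m^\pm$ of $G$, and
$$\langle m^+(t)-m^-(t),g_*\rangle\ge2c_0t^{r-1},\qquad0\le t\le t_0.\tag{12}$$
As $m^\pm(t)=\phi^*_{\rho^\pm_t}$, we have $\rho^+_t\ne\rho^-_t$ on $(0,t_0]$. We extend each solution to all times by applying [11, Theorem B.16] from $\rho^\pm_{t_0}$.

**Stein-universality.** Let $\Omega$ be a closed ball, and take $w$ with $\nabla w\neq0$ on $\partial\Omega$. This is compatible with (6). Let $\tilde w=(1+\lambda I\psi_1)w$, and let $p$ be the density of $\pi$. By the Hahn–Banach theorem, it suffices to show that a finite signed measure $\nu$ on $\Omega$ is zero if it annihilates the constants and all the functions $\mathcal A_s(\tilde wU)$, $U\in H^d_\sigma$.

The polynomial multiples of the Gaussian are dense in $C^1(\Omega)$. Hence $\nu$ annihilates $\mathcal A_s(\tilde wU)$ for every $C^1$ field $U$. For a smooth field $V$ compactly supported in $\Omega^\circ$, the choice $U=V/(p\tilde w)$ gives $\int p^{-1}\,\nabla\cdot V\,d\nu=0$. As $\Omega^\circ$ is connected, $\nu=c\pi$ on $\Omega^\circ$ for some constant $c$.

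By Stein's identity, $\nu-c\pi$ also annihilates the functions $\mathcal A_s(\tilde wU)$. This measure is carried by $\partial\Omega$, where these functions equal $\nabla w\cdot U$. They are dense in $C^0(\partial\Omega)$, so $\nu=c\pi$. Finally, $c=\nu(\Omega)=0$. ∎

## C The particle system below the threshold

### C.1 Strategy of the proof

We keep the data of Appendix B, in case (a) or (b). The sampling error of the initial particles acts as the push of Lemma B.3, with $\eta$ of order $N^{-1/2}$. We must show that it keeps its sign on a time interval that does not depend on $N$. As the flow depends on the sample, we control this error uniformly over all the possible flows.

### C.2 The size of the set of flows

By (9), $\xi\in C^{0,a}(\Omega)$. By Lemma A.2, all the drifts $m^N$ belong to a fixed set $\mathcal M$ of $\mathcal W$-valued drifts, which is bounded in $C^{0,a}([0,1])$. Let
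$$\mathcal T(t_*)=\{T^m_t|_\Omega:m\in\mathcal M,\ t\le t_*\},\qquad\mathsf d(T,T')=\sup_\Omega|T-T'|^a.$$
The *entropy* of a set at precision $\epsilon$ is the logarithm of the smallest number of balls of radius $\epsilon$ that cover it. By [5], a bounded set of functions of Hölder smoothness $l>0$ on a cube of dimension $d'$ has entropy $O(\epsilon^{-d'/l})$ for the uniform norm.

**Lemma C.1.** *The entropy of $(\mathcal T(1),\mathsf d)$ at precision $\epsilon\le1$ is $O(\epsilon^{-15/8})$.*

*Proof.* **Case (a).** The feature map is smooth and compactly supported. For every $l$, the maps $T^m_t$ are thus bounded in $C^l$ on a cube that contains $\Omega$. The entropy for $\mathsf d$ is $O(\epsilon^{-d/(la)})$, and we take $l$ large.

**Case (b).** Let $\Gamma^m(t)=\int_0^tm(u)\,du$, and let $\Gamma=\Gamma^m-\Gamma^{m'}$. Along a trajectory $X$ of $m$, an integration by parts gives
$$\int_0^t(m(u)-m'(u))_\Phi(X(u))\,du=\Gamma(t)_\Phi(X(t))-\int_0^tD\big(\Gamma(u)_\Phi\big)(X(u))\,\dot X(u)\,du.$$
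The right-hand side is $O(\|\Gamma\|_\infty)$. By Grönwall's inequality,
$$\sup_\Omega|T^m_t-T^{m'}_{t'}|\le C\big(\|\Gamma^m-\Gamma^{m'}\|_\infty+|t-t'|\big).\tag{13}$$

Each coordinate of $\xi_x$ is a linear combination, with bounded coefficients, of $\Phi_\sigma(x)$, its first derivatives, and the vector $(0,1)\in H_\sigma\oplus\mathbb R$. We replace these smooth maps by their Taylor polynomials of degree $l-1$ on a grid with mesh of order $\epsilon^{1/l}$. This shows that $\mathcal W$ lies within $\epsilon$ of a subspace of dimension $D\le C_l\epsilon^{-d/l}$. The same then holds for the curves $\Gamma^m$.

The coordinates of $\Gamma^m$ in an orthonormal basis of this subspace are bounded in $C^{1,a}([0,1])$. We cover each of them at precision $\epsilon/D$. The entropy of $\{\Gamma^m:m\in\mathcal M\}$ at precision $2\epsilon$ is then at most
$$CD\,(D/\epsilon)^{1/(1+a)}.$$
As $a>2/5$, we have $1/(1+a)<5/7$, so this bound is $O(\epsilon^{-3/4})$ for $l$ large. By (13), the entropy for $\mathsf d$ is $O(\epsilon^{-3/(4a)})$, and $3/(4a)<15/8$. ∎

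### C.3 Proof of Theorem 3.3

**Uniform control of the noise.** For $T\in\mathcal T(1)$, let
$$Z_N(T)=\frac1{\sqrt N}\sum_{i=1}^N\Big(\xi_{T(X^i_0)}-\int\xi_{T(x)}\,d\rho_0(x)\Big).$$
We use Hoeffding's inequality in a Hilbert space [9, Theorem 3.5]. If $Y_1,\dots,Y_N$ are independent, centered and bounded in norm by $c$, then $\mathbb P(\|\sum_iY_i\|\ge u\sqrt N)\le2e^{-u^2/2c^2}$. As $\xi$ is $a$-Hölder,
$$\mathbb P\big(\|Z_N(T)-Z_N(T')\|\ge u\big)\le2\exp\Big(-\frac{u^2}{C\,\mathsf d(T,T')^2}\Big).$$
For a continuous process with such increments, Dudley's chaining bound controls the expected oscillation by the integral of the square root of the entropy, up to the diameter. It also applies to vector-valued processes [6, Chapter 11]. The diameter of $\mathcal T(t_*)$ is at most $Ct_*^a$. By Lemma C.1, for small $t_*$ and every $N$,
$$\mathbb E\sup_{T\in\mathcal T(t_*)}\|Z_N(T)-Z_N(\mathrm{id})\|\le C\int_0^{Ct_*^a}\epsilon^{-15/16}\,d\epsilon\le Ct_*^{a/16}.\tag{14}$$

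**The sign of the noise.** Let $F(x)=\langle g_*,\xi_x\rangle$. By (12), $F$ has different means under the two absolutely continuous measures $\rho^\pm_t$, for small $t>0$. It is therefore not constant almost everywhere on $\Omega$, and its variance under $\rho_0$ is positive. We choose three constants, in this order.

1. By the central limit theorem, there is $c\in(0,1]$ such that $\lim_N\mathbb P(\pm\langle Z_N(\mathrm{id}),g_*\rangle\ge3c)\ge0.45$ for each sign.
2. By Chebyshev's inequality, there is $M\ge3$ such that $\mathbb P(\|Z_N(\mathrm{id})\|>(M-2)c)\le0.05$ for every $N$. Let $c_0$ and $t_0$ be given by Lemma B.3 for this $M$.
3. By (14) and Markov's inequality, there is $t_*\in(0,t_0]$ such that the supremum in (14) exceeds $c$ with probability at most $0.05$, for every $N$.

For each sign, with probability at least $0.35-o(1)$, we thus have
$$\pm\langle Z_N(T),g_*\rangle\ge2c\quad\text{and}\quad\|Z_N(T)\|\le(M-1)c\qquad\text{for all }T\in\mathcal T(t_*).\tag{15}$$

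**Conclusion.** Let $K>1/(2a^2)$. In case (b), $K=4$ is allowed, as $a>2/5$. By Lemma A.2, the residual of $m^N$ is
$$m^N(t)-G(m^N)(t)=N^{-1/2}Z_N\big(T^{m^N}_t\big)+O\big(\varepsilon_N^{a^2}\big).$$
The last term is $o(N^{-1/2})$, uniformly in $t$ and in the sample. For large $N$, on the event (15), Lemma B.3 therefore applies with $\eta=c/\sqrt N$. It gives
$$\pm\langle m^N(t_*)-\bar m(t_*),g_*\rangle\ge c_0t_*^{r-1}.$$
Finally, $\langle m^N(t_*),g_*\rangle=\int F\,d\hat\rho^N_{t_*}+O(\varepsilon_N^a)$. The theorem follows with
$$c_\pm=\langle\bar m(t_*),g_*\rangle\pm\tfrac12c_0t_*^{r-1}.\qquad∎$$
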